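# CERTIFYING CONVEX ADAPTATION FROM FEW CHECKPOINTS: SHARP RANDOMIZED AND DETERMINISTIC PROBE COUNTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gradient run restricted to a subspace can be compared with the full run by measuring its omitted gradient at every step. Such an audit uses as many gradients as the full run. We determine how many measurements are needed for a fixed convex $L$-smooth loss, a fixed subspace and $N$ steps of constant size $\eta\le1/L$. The auditor holds the log of the restricted run. It must certify parameter error at most $\varepsilon B$, where $B$ is $N\eta$ times a bound on the initial gradient norm. In the worst case over dimensions, a randomized auditor needs $\Theta(\min\{N,\varepsilon^{-2/3}\})$ probes, and $O(\varepsilon^{-2/3})$ exact loss evaluations suffice. A deterministic auditor that probes saved states needs $\Theta(\min\{N,\varepsilon^{-5/4}\})$ probes. For $N\ge C\varepsilon^{-7}$, derivatives of any order at arbitrary points do not reduce this count. Both certificates remain valid when the omitted gradients are nonzero.

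## 1 INTRODUCTION

Restricted adaptation saves work by updating only selected directions. A certificate for that choice should bound the distance to the full update without executing it. The certificate is useful only if it costs less than the execution it replaces.

Anonymous (2027) asks which observations suffice for this decision and what they cost. That work gives two answers. Its finite certificate requires a bound on the omitted gradient at each of the $N$ stages. Its transfer bound obtains these inputs from four probes, but needs a small step budget, higher derivative bounds and containment of lower-order directions. Neither answer determines how many observations a long run requires.

We settle this question, up to constant factors, for gradient descent on a fixed convex loss. The omitted gradient itself cannot be interpolated between checkpoints. Its effect can still be bounded. A convex loss can deflect the full run in an unobserved interval only to the extent that the restricted run slows down there. The log records that slowdown, and its total is bounded.

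Two different laws follow. Random checkpoints certify relative accuracy $\varepsilon$ with $O(\varepsilon^{-2/3})$ loss values. No gradient in an omitted direction is computed. Deterministic checkpoints require order $\varepsilon^{-5/4}$ probes on long runs. This second exponent exceeds the value $1$ suggested by error estimates for convex gradient flows. The reason is geometric: the full run can move around the supporting planes that the auditor has checked. A comparison at shifted times limits the speed of this detour, and an explicit convex loss attains the limit.

## 2 Related work

LoRA and GaLore motivate restricted updates (Hu et al., 2022; Zhao et al., 2024). We take the certification problem and the checkpoint interface from Anonymous (2027). For a convex loss and $\eta\le1/L$, Proposition 1 of that work bounds the state error by $\eta$ times the sum of all $N$ omitted-gradient norms. It also covers changing batches and nonconvex losses. Our results use a fixed convex loss to remove most of its probes.

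Convex gradient flows admit error estimates that do not depend on smoothness. With $n$ implicit Euler steps, the error is $O(B/n)$ (Rulla, 1996; Nochetto et al., 2000; Ambrosio et al., 2008). Our energy arguments follow this theory. Its estimates use solutions of implicit equations in the full space, which an auditor does not possess. Theorem 1 shows that saved states cannot attain the same rate. For Lipschitz differential equations, randomization improves the optimal error from $n^{-1}$ to $n^{-3/2}$ (Kacewicz, 2006; Heinrich & Milla, 2008). The constants there grow with the Lipschitz constant and the horizon. Ours depend on neither once $B$ is fixed.

Checking a computation at random locations is classical (Ergün et al., 2000). Proof-of-learning applies partial replay to training logs (Jia et al., 2021), and Fang et al. (2023) show that such checks can be spoofed. Recent systems also verify training by replaying segments (Nguyen et al., 2026; Su et al., 2026). Corollary 1 gives a guarantee on the final parameters, with an optimal number of checks, for exact full-batch convex training. Accuracy certificates in convex optimization bound suboptimality instead (Nemirovski et al., 2010). They do not locate a specified iterate.

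Several supporting tools are established. The checkpoint selection is a greedy balancing rule in the spirit of herding (Welling, 2009). Smoothed maxima and resisting oracles come from Nemirovski & Yudin (1983) and Guzmán & Nemirovski (2015). Realizing a prescribed curve as a convex gradient flow was studied by Durand-Cartagena & Lemenant (2019). The contribution lies in the two probe laws, the shifted comparison and the matching detour.

## 3 Background and the certification problem

Let $F:\mathbb R^d\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $0<\eta\le1/L$. An orthogonal projector $W\ne I$ selects the retained directions. Put $P=I-W$. From a common initial point $u_0=y_0$, the full and restricted runs are

$$u_{t+1}=u_t-\eta\nabla F(u_t),\qquad y_{t+1}=y_t-\eta W\nabla F(y_t).$$

Write

$$p_t=W\nabla F(y_t),\qquad r_t=P\nabla F(y_t),\qquad \gamma_t=\|p_t\|^2,\qquad R_t=\|r_t\|.$$

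A known number $\mu>0$ bounds $\|\nabla F(y_0)\|$. For a tolerance $\tau>0$, set

$$T=N\eta,\qquad B=\mu T,\qquad \varepsilon=\tau/B.$$

Each run has length at most $B$.

The auditor receives these parameters, the projector and the *log* $(y_t,F(y_t),p_t)_{t\le N}$. It then makes adaptive queries. A *local query* at a point reveals the germ of $F$ there, including every derivative that exists. A *checkpoint probe* is a local query at a saved state $y_t$. We count queries and assume exact arithmetic.

A *valid auditor* satisfies two conditions:

- It rejects if $\|u_N-y_N\|>\tau$.
- It accepts if $r_t=0$ for every $t<N$, in which case the two runs coincide.

A randomized auditor must meet each condition with probability at least $2/3$. The acceptance condition is weak, which strengthens the lower bounds. Our upper bounds provide numerical certificates for arbitrary residuals.

A two-dimensional example shows why some restriction on the loss is needed. Let $\beta$ be a smooth bump supported in $(-\frac12,\frac12)$, with $\beta(0)=1$. For a small $c>0$ and an integer $1\le s\le N/2$, the nonconvex loss

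$$F_s(x,z)=-x-z^2/4-c\,\beta(x-s)\sin z$$

is $1$-smooth. Start at zero, retain $x$ and take $\eta=1$. Every restricted run is $y_t=(t,0)$, while the full run ends with $z=c(3/2)^{N-s-1}$. A local query distinguishes at most one $F_s$ from the loss with $c=0$. Thus order $N$ queries are necessary, even for $\tau=B$.

Convexity removes this dependence on the horizon.

**Theorem 1 (Probe complexity).** *There are absolute constants $N_0,\varepsilon_0,C$ with the following property. Let $N\ge N_0$ and $0<\varepsilon\le\varepsilon_0$. Take the worst case over dimensions, fixed projectors and convex losses with $\eta L\le1$.*

1. *The optimal number of queries for a valid randomized auditor is*
$$\Theta(\min\{N,\varepsilon^{-2/3}\}).$$
*This holds for checkpoint probes and for arbitrary local queries. Moreover, $O(\varepsilon^{-2/3})$ loss evaluations suffice.*
2. *The optimal number of checkpoint probes for a valid deterministic auditor is*
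$$\Theta(\min\{N,\varepsilon^{-5/4}\}).$$
*If $N\ge C\varepsilon^{-7}$, the same law holds for arbitrary local queries.*

Sections 4 and 5 construct the auditors. Section 6 gives the lower bounds.

## 4 Random loss observations

One checkpoint controls an entire following interval. Let $\Phi=I-\eta\nabla F$. For every stage $s$ and length $h\ge1$, Appendix B shows that

$$\|\Phi^h(y_s)-y_{s+h}\|^2\le(\eta h)^2\{R_s^2+2(\gamma_s-\gamma_{s+h})\}.\tag{1}$$

No residual after stage $s$ appears. Suppose $R_s=0$, and the interval contains a fraction $\theta$ of both the running time and the possible decrease in $\gamma_t$. Its contribution is then $O(B\theta^{3/2})$.

We therefore sample according to both quantities. Put $\gamma_{-1}=\mu^2$ and define a distribution on $0\le t<N$ by

$$\pi_t\ \propto\ \frac1{2N}+\frac{\gamma_{t-1}-\gamma_{t+1}}{4\mu^2}.\tag{2}$$

Draw $t\sim\pi$ and an independent standard Gaussian vector $\xi\in\operatorname{ran}P$. For a chosen $\sigma>0$, put $\sigma'=\sigma/\|\xi\|^2$ and observe

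$$Z=\max\left\{0,\ \frac{F(y_t+\sigma'\xi)-F(y_t)}{\sigma'}\right\}.$$

Since $F(y_t)$ is logged, this takes one loss evaluation.

**Theorem 2 (Certificate from loss values).** *Use the convex setting of Section 3. Let $0<\delta<1$, and suppose $\theta=27\log(1/\delta)/q\le1$. Let $\bar Z$ be the mean of $q$ independent observations. With probability at least $1-\delta$,*

$$\|u_N-y_N\|\le E:=27\,T\bar Z+12B\theta^{3/2}.\tag{3}$$

*The certificate satisfies*

$$\mathbb E\,E\le11\,T\sum_t\pi_tR_t+14TL\sigma+12B\theta^{3/2}.$$

*If all residuals vanish, then $E\le14TL\sigma+12B\theta^{3/2}$ almost surely.*

A checkpoint probe can use $Z=\max\{0,\langle r_t,\xi\rangle\}$, which removes the term in $\sigma$. In either case, accept when $E\le\tau$. Taking $\delta=1/3$, $\theta\le(\varepsilon/24)^{2/3}$ and small $\sigma$ gives the randomized upper bound. Probing every stage gives the alternative count $N$.

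The same argument applies to a claimed log of the full run that may be false. Call a log *admissible* if it is generated by gradient descent with step $\eta$ on some convex $1/\eta$-smooth function. The interpolation inequalities of Taylor et al. (2017) test this without querying $F$.

**Corollary 1 (Untrusted logs).** *Let $F$ be convex with $\eta L\le1$, and let an admissible log start at $u_0$. Compare its values and gradients with those of $F$ at stages $0$ and $N$, and at $q$ independent stages drawn from (2). If*

$$\|u_N-y_N\|>12B\{\log(1/\delta)/q\}^{3/2},$$

*then some comparison fails with probability at least $1-\delta$.*

Restricted logs are admissible. Hence the lower bound in Theorem 1(1) also applies to this task.

## 5 Deterministic checkpoint design

Adding (1) over $n$ equal intervals gives only $O(Bn^{-1/2})$. A better certificate must use cancellation between intervals. We choose checkpoints whose retained gradients form an accurate quadrature of the run.

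Fix an integer $k\ge2$ with $k^5\le N$, and put $h=\lceil N/k^5\rceil$. Divide the stages into consecutive *blocks* of length $h$. Group the blocks into *windows* of $k^3$ blocks. The last block and window may be shorter. The log determines the convexity gaps

$$D(t,j)=F(y_t)-F(y_j)-\langle p_j,y_t-y_j\rangle\ge0.$$

At the start of each window, set $M=0$. In each successive block $J$, choose $j_J\in J$ to minimize

$$\sum_{t\in J}D(t,j)+\frac12\Big\|M+\sum_{t\in J}(p_t-p_j)\Big\|^2.\tag{4}$$

Then add $\sum_{t\in J}(p_t-p_{j_J})$ to $M$. All checkpoints are selected before any probe is made.

**Theorem 3 (Certificate from selected checkpoints).** *In the convex setting of Section 3, this design uses at most $k^5$ checkpoints and satisfies*

$$\max_{t\le N}\|u_t-y_t\|\le2\eta\sum_J|J|\,R_{j_J}+\frac{114B}{k^4}.\tag{5}$$

Only upper bounds on the probed residual norms are needed. The scalar correction reports of Anonymous (2027) supply such bounds. Choosing $k=\lceil(114/\varepsilon)^{1/4}\rceil$, or probing every stage if $k^5>N$, gives the deterministic upper bound.

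The proof compares each run with the other run $s=kh$ steps later. For $e_t=u_t-y_t$, this controls the stronger energy

$$\|e_m\|^2+(s-1)\sum_{t<m}\|e_{t+1}-e_t\|^2.$$

The second term prevents the error from turning quickly. A slowly turning error has a small inner product with the balanced quadrature errors in (4). Appendix C combines these estimates.

## 6 Indistinguishable executions

The lower bounds use two losses with the same log and the same answers to the auditor. One has no residual along the run. The other has a large terminal error.

**Theorem 4 (Hidden deviations).** *There is an absolute constant $c>0$ such that the following statements hold for all sufficiently large integers $n$ and $k$, over the class in Theorem 1.*

1. *If $N\ge2n$ and $\varepsilon\le n^{-3/2}/128$, every valid randomized auditor needs at least $cn$ local queries. Dimension two suffices.*
2. *If $N\ge2k^5$ and $\varepsilon\le k^{-4}/2$, every valid deterministic auditor needs at least $ck^5$ checkpoint probes. If also $N\ge k^{28}/c$, it needs at least $ck^5$ local queries. Dimension $O(k^5)$ suffices.*

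Taking the largest admissible $n$ and $k$ completes Theorem 1.

We describe the scales here and give the proof in Appendix D. Normalize $T$ and $\mu$ to order one. The restricted run crosses order $n$ affine pieces of the loss. One piece can carry an omitted slope of order $n^{-1/2}$ without changing the log. It acts for time $1/n$ and produces displacement $n^{-3/2}$. Finding that piece takes order $n$ queries.

Against a deterministic auditor, the loss can depend on the probed set. Give each piece its own retained direction, with slope of order $n^{-1/2}$. An error of length $E$ can point along the directions of the probed pieces in a time window of length $\lambda$. This lowers all those pieces by order $E/(n\sqrt\lambda)$. The resulting room allows $E^2$ to grow at that rate.

The error must turn again for the next window. Its speed is of order $E/\lambda$, and convexity charges the fourth power of this speed. Growth, gain and cost balance when

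$$E^2\asymp\frac{E}{n\sqrt\lambda}\asymp\Big(\frac E\lambda\Big)^4,\qquad\text{that is,}\qquad\lambda\asymp n^{-2/5},\quad E\asymp n^{-4/5}.$$

These are the window length and error scale of Section 5.

## 7 Target decisions and execution costs

Either state bound $E$ gives a bound for a separate target $V$. If $\nabla V$ is $L_V$-Lipschitz, Taylor's formula yields

$$|V(u_N)-V(y_N)|\le\|\nabla V(y_N)\|E+L_VE^2/2,$$

as in Anonymous (2027). In the randomized construction and the deterministic checkpoint construction, one fixed omitted coordinate exceeds the tolerance. Those two lower bounds therefore hold even for a known linear target.

The counts exclude reading the log. The random design uses the scalars $\gamma_t$, the sampled states and their losses. The deterministic design takes $O(Nd)$ arithmetic operations using block sums. The constants have not been optimized. In particular, (5) saves probes only on very long runs. At fixed $\eta,\mu,\tau$, the relative tolerance is of order $1/N$. Theorem 1 then gives order $N^{2/3}$ random probes and order $N$ deterministic checkpoint probes.

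## 8 Conclusion and Future Directions

For a fixed convex loss and subspace, certification at a given relative accuracy needs a number of observations independent of the horizon. The exponent is $2/3$ with randomization and $5/4$ without it. The first is set by a single hidden interval. The second is set by motion around the checked supporting planes.

Several questions remain. We have not determined the deterministic cost of arbitrary queries when $N$ is below order $\varepsilon^{-7}$, or the optimal dependence on the failure probability. Changing batches, noisy observations and factorized updates also lie outside the present results.

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system. It reports no experiments, and the proofs have not been machine-checked.

# APPENDIX

Appendix A collects estimates for one run. Appendices B and C prove the certificates. Appendix D proves the lower bounds.

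## A ESTIMATES FOR ONE CONVEX RUN

In Appendices A–C, replace $F$ by $\eta F$. Thus $\eta=1$, $L\le1$ and $B=N\mu$. We continue both runs beyond stage $N$ when a proof requires it. The auditor does not use that continuation.

A convex $1$-smooth function $f$ satisfies

$$f(a)\ge f(b)+\langle\nabla f(b),a-b\rangle+\tfrac12\|\nabla f(a)-\nabla f(b)\|^2\tag{6}$$

(Nesterov, 2004, Theorem 2.1.5). Consequently $I-\nabla f$ is nonexpansive. The restricted run is gradient descent on $x\mapsto F(y_0+W(x-y_0))$. The next lemma therefore applies to both runs.

**Lemma 1.** *Let $x_{t+1}=x_t-g_t$ be gradient descent on a convex $1$-smooth function $f$. Put*

$$\Gamma_t=\|g_t\|^2,\qquad\bar g_{t,h}=(x_t-x_{t+h})/h,\qquad\Delta=\Gamma_t-\Gamma_{t+h},\qquad J=\{t,\dots,t+h-1\}.$$

*Then:*

*(a)* $\Gamma_{t+1}\le f(x_t)-f(x_{t+1})\le\Gamma_t$.

*(b)* $\Gamma_t-2\Delta\le\|\bar g_{t,h}\|^2\le\Gamma_t$, $\ \|g_t-\bar g_{t,h}\|^2\le2\Delta$, *and* $\sum_{i\in J}\|g_i-\bar g_{t,h}\|^2\le2h\Delta$.

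*(c)* $\sum_{i,j\in J}\{f(x_i)-f(x_j)-\langle g_j,x_i-x_j\rangle\}\le h^3\Delta$.

*(d)* $\sum_{t\ge0}\|g_t-g_{t+h}\|^2\le49h\Gamma_0$.

*(e) For every point $b$,*
$$\|x_h-b\|^2\le\|x_0-b\|^2-2h\{f(x_0)-f(b)\}+h^2\Gamma_0.$$

*Proof.* Convexity and (6) place $f(x_t)-f(x_{t+1})$ between $(\Gamma_t+\Gamma_{t+1})/2$ and $\Gamma_t$. This proves (a), including monotonicity of $\Gamma_t$.

Monotonicity gives $\|\bar g_{t,h}\|^2\le\Gamma_t$. Convexity and (a) give

$$\langle g_t,\bar g_{t,h}\rangle\ge\{f(x_t)-f(x_{t+h})\}/h\ge\Gamma_{t+h}.$$

Expanding $\|g_t-\bar g_{t,h}\|^2\ge0$ now proves the first two claims of (b). The last sum in (b) equals $\sum_{i\in J}\Gamma_i-h\|\bar g_{t,h}\|^2$, which is at most $2h\Delta$.

For (c), take $t=0$. The function values cancel in the double sum. For fixed $i$, telescoping and (b) give

$$\begin{aligned}2\sum_{j<h}\langle g_j,x_j-x_i\rangle&=\|x_0-x_i\|^2-\|x_h-x_i\|^2+\sum_{j<h}\Gamma_j\\&\le i^2\Gamma_0-(h-i)^2(\Gamma_0-2\Delta)+h\Gamma_0.\end{aligned}$$

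After summing over $0\le i<h$, the terms in $\Gamma_0$ cancel. The remainder is at most $2h^3\Delta$.

For (d), part (b) gives $\sum_t\|g_t-\bar g_{t,h}\|^2\le2h\Gamma_0$. Apply the triangle inequality in $\ell^2$ to

$$g_t-g_{t+h}=2(g_t-\bar g_{t,2h})-(g_t-\bar g_{t,h})-(g_{t+h}-\bar g_{t+h,h}),$$

and use $4+2\sqrt2<7$.

Finally, convexity and (a) give

$$\|x_{i+1}-b\|^2-\|x_i-b\|^2\le2\{f(b)-f(x_i)\}+\Gamma_i\le2\{f(b)-f(x_0)\}+(2i+1)\Gamma_0.$$

Summation proves (e). □

## B THE RANDOMIZED CERTIFICATE

Apply Lemma 1(e) to the full run started at $y_s$, with $b=y_{s+h}$. We have

$$\|y_s-y_{s+h}\|^2\le h^2\gamma_s,\quad F(y_s)-F(y_{s+h})\ge h\gamma_{s+h},\quad\|\nabla F(y_s)\|^2=\gamma_s+R_s^2.$$

Substitution proves (1). Also, the weights in (2) are positive and sum to at most one. Hence each $\pi_t$ is at least its displayed weight.

### B.1 Removing large residuals

**Lemma 2.** *For every $H\ge0$,*

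$$\|u_N-y_N\|\le\sum_{t<N}\min\{R_t,H\}+12B\,\pi\{t:R_t>H\}^{3/2}.$$

*Proof.* Call a stage bad if $R_t>H$, and good otherwise. Join each maximal interval of bad stages to the preceding good stage, if there is one. Make every remaining good stage a singleton. These segments partition $[0,N)$. Nonexpansiveness gives

$$\|u_N-y_N\|\le\sum_{\text{segments }[s,s+h)}\|\Phi^h(y_s)-y_{s+h}\|.$$

A good singleton contributes $R_s$. Consider a bad interval $I$ preceded by a good stage $s$. By (2),

$$h\le2|I|\le4N\pi(I),\qquad\gamma_s-\gamma_{s+h}\le\sum_{t\in I}(\gamma_{t-1}-\gamma_{t+1})\le4\mu^2\pi(I).$$

By (1), its segment contributes at most $hR_s+12B\pi(I)^{3/2}$. The term $hR_s$ is at most the sum of $\min\{R_t,H\}$ over that segment.

If $I=[0,h)$, then

$$R_0^2+2(\gamma_0-\gamma_h)\le2(\gamma_{-1}-\gamma_h)\le8\mu^2\pi(I).$$

This segment contributes at most $12B\pi(I)^{3/2}$. Finish with $\sum_I\pi(I)^{3/2}\le(\sum_I\pi(I))^{3/2}$. □

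### B.2 Sampling

*Proof of Theorem 2.* Convexity and smoothness give

$$\langle r_t,\xi\rangle_+\le Z\le\langle r_t,\xi\rangle_++L\sigma/2.$$

Given $t$, the inner product is a centered Gaussian with standard deviation $R_t$. Its positive part has mean at most $0.4R_t$. This proves both upper bounds on the certificate.

Let $H$ be the largest residual value with $\pi\{R_t\ge H\}\ge\theta$. Then $\pi\{R_t>H\}<\theta$. If $H=0$, Lemma 2 proves (3). Otherwise put

$$m=\sum_t\pi_t\min\{R_t,H\}\ge\theta H,\qquad Y=\min\{R_t,H\}\,\mathbf 1\{\langle r_t,\xi\rangle\ge R_t/2\}.$$

We have $0\le Y\le H$, $Y\le2Z$ and $\mathbb EY\ge0.3m$. The multiplicative Chernoff bound gives

$$\Pr\{\bar Y<0.15m\}\le\exp\{-q\,\mathbb EY/(8H)\}\le e^{-0.3q\theta/8}\le\delta.$$

Outside this event,

$$\sum_t\min\{R_t,H\}\le2Nm\le27N\bar Z.$$

Lemma 2 completes the proof. □

*Proof of Corollary 1.* We may assume that stages $0$ and $N$ pass. Call a stage bad if its logged value or gradient is false. Admissibility makes Lemma 1 available for the log. Inequality (1) then holds with $R_s=0$ whenever stages $s$ and $s+h$ are good, since its proof uses $F$ only through their data. The segment argument of Lemma 2 gives

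$$\|u_N-y_N\|\le12B\,\pi(\text{bad})^{3/2}.$$

The hypothesis forces $\pi(\text{bad})>\log(1/\delta)/q$. All $q$ samples miss this set with probability at most $\delta$. □

## C THE DETERMINISTIC CERTIFICATE

This section proves Theorem 3. For $t\in J$, write $j(t)=j_J$ and $d_t=p_t-p_{j(t)}$. For an interval $I=[a,b)$, put $\Delta_I=\gamma_a-\gamma_b$.

### C.1 The selected quadrature

Let $\bar p$ be the mean of $p_t$ over a block $J$. For uniform $j\in J$, the vector $\sum_{t\in J}(p_t-p_j)=|J|(\bar p-p_j)$ has mean zero. Its mean squared norm is at most $2h^2\Delta_J$ by Lemma 1(b). The mean of $\sum_{t\in J}D(t,j)$ is at most $h^2\Delta_J$ by Lemma 1(c). Thus the minimum in (4) is at most

$$\tfrac12\|M\|^2+2h^2\Delta_J.$$

Sum these inequalities within a window $I$. Since $D\ge0$, every block endpoint has $\|M\|\le2h\sqrt{\Delta_I}$. Summing over all windows also gives

$$\sum_{t<N}D(t,j(t))\le2h^2\mu^2.\tag{7}$$

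Consider a partial sum of $d_t$ that starts at the beginning of $I$ and ends inside $J$. It is a convex combination of the two endpoint values of $M$, plus a partial sum of $p_t-\bar p$. The full sum of $p_t-\bar p$ is zero, so the latter can be bounded using at most $h/2$ terms. By Cauchy–Schwarz its norm is at most $h\sqrt{\Delta_J}$. Hence

$$\max_m\Big\|\sum_{t\in I,\ t<m}d_t\Big\|\le3h\sqrt{\Delta_I}.\tag{8}$$

### C.2 Comparison at shifted times

Put $s=kh\ge2$, $g_t=\nabla F(u_t)$ and $e_t=u_t-y_t$. Define

$$\bar g_t=\frac{u_t-u_{t+s}}s,\qquad\bar p_t=\frac{y_t-y_{t+s}}s,\qquad\tilde e_t=u_{t+s}-y_t=e_t-s\bar g_t.$$

Use the supporting planes at $u_t$ and at $y_j$, where $j=j(t)$. Since $r_j\perp y_t-y_j$, they give

$$\begin{aligned}F(y_{t+s})&\ge F(u_t)-\langle g_t,e_t+s\bar p_t\rangle,\\F(u_{t+s})&\ge F(y_t)-D(t,j)+\langle p_t,e_t-s\bar g_t\rangle-\langle d_t-r_j,\tilde e_t\rangle.\end{aligned}$$

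Add these inequalities and apply Lemma 1(a) to both loss decreases:

$$-\langle g_t-p_t,e_t\rangle\le sA_t+D(t,j)+\langle d_t-r_j,\tilde e_t\rangle,\tag{9}$$

where

$$A_t=\langle g_t,\bar p_t\rangle+\langle p_t,\bar g_t\rangle-\|g_{t+s}\|^2-\|p_{t+s}\|^2.$$

Set $\delta_t=\|g_t\|^2-\|g_{t+s}\|^2+\gamma_t-\gamma_{t+s}$. These numbers are nonnegative and sum to at most $2s\mu^2$. Lemma 1(b) yields

$$\begin{aligned}A_t&\le\delta_t-\tfrac12\big(\|g_t-\bar p_t\|^2+\|p_t-\bar g_t\|^2\big),\\\|g_t-p_t\|^2&\le\|g_t-\bar p_t\|^2+\|p_t-\bar g_t\|^2+2\delta_t.\end{aligned}$$

For the second line, insert $\bar p_t$ and $\bar g_t$ in turn, use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, and average. Therefore $A_t\le2\delta_t-\|g_t-p_t\|^2/2$.

Since $e_{t+1}=e_t-(g_t-p_t)$, summing (9) and using (7) gives, for every $m\le N$,

$$\frac12\|e_m\|^2+\frac{s-1}2\sum_{t<m}\|g_t-p_t\|^2\le4s^2\mu^2+2h^2\mu^2+\sum_{t<m}\langle d_t-r_{j(t)},\tilde e_t\rangle.\tag{10}$$

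### C.3 Closing the estimate

Let $\mathcal E^2/2$ be the maximum of the left side of (10) over $m\le N$. Put $b=s\mu$ and $\mathcal R=\sum_J|J|R_{j_J}$. For $t\le N$, we have $\|\tilde e_t\|\le\mathcal E+b$. Also,

$$\tilde e_{t+1}-\tilde e_t=(p_t-g_t)+(g_t-g_{t+s}).$$

Lemma 1(d) therefore gives

$$\Big(\sum_{t<N}\|\tilde e_{t+1}-\tilde e_t\|^2\Big)^{1/2}\le\frac{\mathcal E}{\sqrt{s-1}}+7\mu\sqrt s\le\frac{7(\mathcal E+b)}{\sqrt s}.$$

Sum by parts in each window and use (8). There are at most $k^2$ windows. Each has length at most $k^3h=k^2s$, and $\sum_I\Delta_I\le\mu^2$. Cauchy–Schwarz gives

$$\begin{aligned}\sum_{t<m}\langle d_t,\tilde e_t\rangle&\le\sum_I3h\sqrt{\Delta_I}\Big(\mathcal E+b+\sum_{t\in I}\|\tilde e_{t+1}-\tilde e_t\|\Big)\\&\le3h\mu(k+7k)(\mathcal E+b)=24b(\mathcal E+b).\end{aligned}$$

The residual terms in (10) contribute at most $\mathcal R(\mathcal E+b)$. Since $2h^2\mu^2\le b^2/2$, we obtain

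$$\mathcal E^2-b^2\le8b^2+(48b+2\mathcal R)(\mathcal E+b)\le(56b+2\mathcal R)(\mathcal E+b).$$

Thus $\mathcal E\le2\mathcal R+57b$. Finally, $h\le2N/k^5$ gives $b\le2B/k^4$. This proves (5). □

## D LOWER BOUNDS

This section proves Theorem 4. Rescaling the parameters and the loss preserves $N$ and $\varepsilon$. We may therefore choose convenient values of $\eta$ and $\mu$.

### D.1 A common log

For a proper closed convex function $f$, define its envelope

$$F(X)=\min_Y\{f(Y)+\|X-Y\|^2/(2\eta)\}.$$

It is convex and $1/\eta$-smooth. The minimizer $\operatorname{prox}(X)$ equals $X-\eta\nabla F(X)$ and is nonexpansive in $X$ (Moreau, 1965). We use two further facts.

*Locality.* If two convex functions agree near the proximal point of $X$ for one of them, their envelopes agree near $X$. Indeed, proximal points depend continuously on $X$, and a local minimum of a convex function is global.

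*Flow approximation.* Let $X(\cdot)$ be absolutely continuous and satisfy $-\dot X\in\partial f(X)$. For every $v\in\partial f(X(0))$,

$$\|\operatorname{prox}^N(X(0))-X(N\eta)\|\le\eta\|v\|.\tag{11}$$

This is the optimal-order implicit Euler estimate (Nochetto et al., 2000; Ambrosio et al., 2008, Theorem 4.0.4).

Fix a large $n$ and $N\ge2n$. Put

$$h=\lfloor N/n\rfloor,\qquad\eta=1/(nh),\qquad\mu=1.$$

Then $1\le B=T<2$ and $N+1\le2nh$. Use orthonormal retained vectors $\mathbf e_x,\mathbf e_1,\dots,\mathbf e_{2n}$, with coordinates $x,\zeta_1,\dots,\zeta_{2n}$. Let $\mathbf e_z$ be an omitted unit vector, with coordinate $z$. For $0\le a\le(2n)^{-1/2}$ and $1\le j\le2n$, define

$$m_j=(1+1/n)^{-j}\in(1/8,1),\qquad v_j=m_j(\mathbf e_x-a\mathbf e_j).$$

The reference states are

$$y_0=\mathbf e_x,\qquad y_t=y_{t-1}-\eta v_j\quad\text{for }(j-1)h<t\le jh.$$

At $y_{jh}$ we have $x=m_j$ and $\zeta_j=am_j/n$. Define affine pieces

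$$\ell_j(X)=\langle v_j,X\rangle-\frac{Km_j^2}2=Q(x)-\frac{(x-x_j)^2}{2K}-am_j\zeta_j,\tag{12}$$

where $Q(x)=x^2/(2K)$ and $x_j=Km_j$. Choose $K$ so that $\ell_j=\ell_{j+1}$ at the midpoint of $y_{jh}$ and $y_{jh+1}$. With $\varrho=n/(n+1)$, this condition is

$$\tfrac12(1-\varrho^2)K=(1-\varrho)(1-\eta\varrho/2)-a^2(1/n-\eta\varrho^2/2).$$

It does not depend on $j$, and it gives $K=1+O(1/n)$.

For all $i$ and all $j<2n$,

$$\langle v_j-v_{j+1},v_i\rangle\ge m_im_{j+1}(1/n-a^2)\ge1/(128n).$$

Thus $(\ell_{j+1}-\ell_j)(y_t)$ has the sign of $t-jh-\frac12$. Its absolute value is at least $\eta|t-jh-\frac12|/(128n)$. Put $f_0=\max_j\ell_j$. For $(j-1)h<t\le jh$, we conclude that

$$\begin{aligned}f_0(y_t)&=\ell_j(y_t)\ge Q(x(y_t))-O(n^{-2}),\\f_0(y_t)-\ell_i(y_t)&\ge\begin{cases}\eta/(256n),&i\ne j,\\1/(128n^2),&|i-j|\ge2.\end{cases}\end{aligned}\tag{13}$$

Set $G=1/(16\sqrt n)$. To *tilt* a piece means to replace it by

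$$\ell_j-Gz+\eta G^2/2.$$

**Lemma 3 (Invariance of the log).** *Tilt any set of pieces. Add to their maximum any finite convex function that is strictly below $f_0(y_t)-\eta G^2/2$ at both $y_t$ and $y_t+\eta G\mathbf e_z$, for all $1\le t\le2nh$. The resulting envelope has the same restricted log as the envelope of $f_0$, and its initial gradient norm is at most one. The two envelopes agree near $y_{t-1}$ if the piece active at $y_t$ is untilted. These statements also hold if both functions are restricted to $z\ge0$.*

*Proof.* Let $j$ be active at $y_t$. Take $Y=y_t$ if this piece is untilted, and $Y=y_t+\eta G\mathbf e_z$ otherwise. At $Y$, its lead over another piece decreases by at most $\eta G^2/2=\eta/(512n)$. By (13) and the hypothesis, it remains the unique active term. Its gradient is $(y_{t-1}-Y)/\eta$, so $Y=\operatorname{prox}(y_{t-1})$.

In both cases the envelope has value $\ell_j(y_t)+\eta\|v_j\|^2/2$ and retained gradient $v_j$ at $y_{t-1}$. The initial bound follows from $\|v_1\|^2+G^2\le1$. Locality gives the agreement near untilted stages. The constraint $z\ge0$ contains each $Y$ and changes none of these steps. □

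In particular, the envelope of $f_0$ has zero residual at every stage.

### D.2 One hidden piece

*Proof of Theorem 4(1).* Take $a=0$ and discard the coordinates $\zeta_j$. Restrict all functions to $z\ge0$ before taking envelopes. Let $f_j$ be obtained by tilting only piece $j$. Use the indices with $x_j\in[0.9,0.95]$. There are at least $n/25$ of them for large $n$.

First consider the full run for $f_j$. Each step decreases $x$ by an amount in $[\eta/8,\eta]$, and $z$ never decreases. The run therefore crosses the interval $|x-x_j|\le1/(4n)$ and has at least $h/4$ iterates there. On that interval, (12) shows that $\ell_j$ leads every other piece by at least $1/(8n^2)$.

At each such iterate, either $Gz\ge1/(8n^2)$ or the tilted piece alone is active. In the second case, the step into that iterate increased $z$ by at least $\eta G$. Hence

$$z(u_N)\ge\min\Big\{\frac1{8n^2G},\frac G{4n}\Big\}=\frac{n^{-3/2}}{64}>\tau.$$

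Now make any local query to the envelope of $f_0$, and let $(x,z)$ be its proximal point. Mark $j$ if $\ell_j(x)+\eta G^2/2\ge\max_i\ell_i(x)$. Since $z\ge0$, locality shows that an unmarked $f_j$ gives the same answer.

Consecutive points $x_j$ are at least $K/(8n)$ apart. By (12), an index at distance at least two from a maximizing index has gap at least $K/(128n^2)>\eta G^2/2$. Thus a query marks at most three indices.

For an auditor using at most $q$ queries, some candidate $j$ is marked with probability at most $75q/n$. Couple its executions for $f_0$ and $f_j$ using the same random choices. They coincide unless $j$ is marked. Validity requires their acceptance probabilities to differ by at least $1/3$. Therefore $q\ge n/225$. □

### D.3 A detour around the probed pieces

Take $n=k^5$ and $a=(2n)^{-1/2}$. There is now no constraint on $z$.

**Lemma 4 (Detour).** *There is an absolute constant $c_0>0$ such that, for large $k$, the following holds. For every set $S$ of at most $c_0n$ pieces, one can tilt all pieces outside $S$ and add a convex function as in Lemma 3, so that $z(u_N)\ge2k^{-4}$.*

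*Proof.* We will choose constants $C_0,\Lambda\ge1$ and set $c_0=1/(288\Lambda^2)$. Below, $C$ denotes absolute constants independent of $C_0$ and $\Lambda$. Each estimate holds once $k$ is large in terms of those two constants.

**The curve.** Divide $[1/2,1]$ into $k^2$ equal intervals. For such an interval $I$, let $S_I=\{j\in S:x_j\in I\}$. Call $I$ light if $|S_I|\le k^3/(144\Lambda^2)$. At least half the intervals are light. On a light interval, put

$$\nu=12\Lambda k^{-3/2}\sum_{j\in S_I}\mathbf e_j,\qquad\text{so that }\|\nu\|\le1.$$

On the same interval, let $\chi$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It is supported in the middle half and equals one on the middle quarter. Put $\chi=0$ and $\nu=0$ elsewhere. Then $\int\chi\ge1/16$, $|\chi'|\le Ck^2$ and $|\chi''|\le Ck^4$.

With $A^2=2C_0+2$, define on $[1/8,1]$

$$\begin{aligned}\rho(x)&=\Big(A^2+\int_x^1(\Lambda\chi-2C_0)-\chi(x)^2\|\nu(x)\|^2\Big)^{1/2},\\w(x)&=k^{-4}\{\chi(x)\nu(x)+\rho(x)\mathbf e_z\},\\\varphi(x)&=Q(x)-\Lambda k^{-8}\chi(x),\qquad b(x)=\frac{\varphi'(x)}{1+\|w'(x)\|^2}.\end{aligned}$$

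These functions are smooth and $\rho\ge1$. Differentiation gives

$$\begin{gathered}-\langle w',w\rangle=k^{-8}(\Lambda\chi/2-C_0),\qquad\|w'\|\le Ck^{-2},\qquad\|w''\|\le C,\\|b-Q'|\le Ck^{-4},\qquad1/10\le b\le2.\end{gathered}\tag{14}$$

Write $X(x)=x\mathbf e_x+w(x)$. For $\tilde w\perp\mathbf e_x$, define the affine function

$$\Pi_x(\tilde x\mathbf e_x+\tilde w)=\varphi(x)+b(x)\{\tilde x-x+\langle w'(x),\tilde w-w(x)\rangle\}.$$

Let $f_1$ be the maximum of $\sup_x\Pi_x$, the untilted pieces in $S$, and the tilted pieces outside $S$. We check three comparisons.

**The new planes support the curve.** Fix $x$. The function $\tilde x\mapsto\varphi(\tilde x)-\Pi_x(X(\tilde x))$ and its derivative vanish at $\tilde x=x$. Its second derivative is

$$1/K-\Lambda k^{-8}\chi''(\tilde x)-b(x)\langle w'(x),w''(\tilde x)\rangle,$$

which is positive by (14). Thus $\Pi_x(X(\tilde x))\le\varphi(\tilde x)$, with equality at $\tilde x=x$.

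**The old pieces lie below the curve.** For $j\notin S$, the tilted piece at $X(x)$ is at most

$$Q(x)-Gk^{-4}+\eta G^2/2\le\varphi(x),$$

because $Gk^{-4}=k^{-13/2}/16$.

Let $j\in S$. Its coordinate along the curve is nonnegative, so $\ell_j(X(x))\le Q(x)$. This suffices if $\chi(x)=0$. Otherwise $x$ lies in the middle half of a light interval $I$. If $j\in S_I$, the last term of (12) lowers the piece by

$$12\Lambda am_jk^{-11/2}\chi(x)\ge\Lambda k^{-8}\chi(x).$$

If $j\notin S_I$, then $|x-x_j|\ge1/(8k^2)$, and the square in (12) lowers it by more than $\Lambda k^{-8}$. Hence

$$f_1(X(x))=\varphi(x),\qquad b(x)X'(x)\in\partial f_1(X(x)).\tag{15}$$

**The new planes lie below the log.** Let $Y=\tilde x\mathbf e_x+\tilde w$ be $y_t$ or $y_t+\eta G\mathbf e_z$. Every coordinate $\zeta_j$ of $Y$ lies in $[0,a/n]$. The definition of a light interval gives $|\langle\nu,\tilde w\rangle|\le k^{-6}$. Together with $\eta G\le k^{-15/2}$, this yields $|\langle w',\tilde w\rangle|\le Ck^{-8}$.

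Complete the square in $\tilde x-x$ and use (14):

$$\begin{aligned}\Pi_x(Y)-Q(\tilde x)&\le-\Lambda k^{-8}\chi+\tfrac K2(b-Q')^2+b\langle w',\tilde w\rangle+bk^{-8}(\Lambda\chi/2-C_0)\\&\le(C-C_0/10)k^{-8}.\end{aligned}$$

By (13), $f_0(y_t)\ge Q(\tilde x)-Ck^{-10}$. We can therefore fix an absolute $C_0$ such that

$$\sup_x\Pi_x(Y)\le f_0(y_t)-k^{-8}.\tag{16}$$

This verifies the hypothesis of Lemma 3.

**The displacement.** Having fixed $C_0$, choose $\Lambda=16(A+3)^2$. Solve $\dot x=-b(x)$ with $x(0)=1$. Since $b(x)=(1+o(1))x$ and $1\le T<2$, the solution stays in $[1/8,1]$ and ends below $1/2$. By (15), $X(x(\cdot))$ is a subgradient flow of $f_1$. Its final omitted coordinate is

$$k^{-4}\rho(x(T))\ge k^{-4}\sqrt{\Lambda/16}=(A+3)k^{-4}.$$

It starts at $y_0+Ak^{-4}\mathbf e_z$. Moving the initial point back to $y_0$ changes the final proximal iterate by at most $Ak^{-4}$. Estimate (11) now gives

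$$z(u_N)\ge(A+3)k^{-4}-Ak^{-4}-3\eta\ge2k^{-4}.\tag{17}$$

□

*Proof of Theorem 4(2) for checkpoint probes.* Run the auditor on the envelope of $f_0$. It must accept. For each probed state $y_t$, put the piece active at $y_{t+1}$ into $S$. If there are at most $c_0n$ probes, Lemma 4 applies. Lemma 3 shows that the envelope of $f_1$ gives the same log and the same answers. The auditor accepts it although its error exceeds $\tau$. □

### D.4 Queries away from the checkpoints

We finish Theorem 4(2) by hiding the detour beneath further convex pieces. Suppose a deterministic auditor makes $q$ local queries, where $1\le q\le c_0n/3$. Use an omitted space of dimension $2q+1$. The vector $\mathbf e_z$ will be chosen after all queries.

Put $\kappa=1/(256n^2)$. Let $\Psi$ be the supremum of all affine functions on $\operatorname{ran}W$ that have slope norm at most three and are at most $f_0(y_t)-\kappa$ at every $y_t$, $1\le t\le2nh$. It is convex and $3$-Lipschitz. It does not depend on $S$. By (13) and (16),

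$$\tfrac12(\ell_i+\ell_j)\le\Psi\quad(|i-j|\ge3),\qquad\Pi_x\le\Psi\qquad\text{on }\operatorname{ran}W.\tag{18}$$

The second inequality holds for every detour in Lemma 4.

Set $H=8k^4\sqrt q$. If $N\ge Ck^{28}$ for a sufficiently large absolute $C$, then

$$(2q+1)\eta H^2\le\kappa/4,\qquad\eta G^2/2<\kappa/4.$$

When query $X_i$ arrives, choose an omitted unit vector $\omega_i$ orthogonal to $X_1,\dots,X_i$ and to the earlier $\omega$'s. Define

$$U_i(X)=\Psi(WX)+\kappa/2-H\langle\omega_i,X\rangle-2i\eta H^2.$$

Answer using the envelope of $f^{(i)}=\max\{f_0,U_1,\dots,U_i\}$. Let $Y_i$ be the proximal point of $X_i$. The optimality condition gives

$$Y_i-X_i\in\operatorname{ran}W+\operatorname{span}\{\omega_1,\dots,\omega_i\},\qquad0\le\langle\omega_i,Y_i\rangle\le\eta H.$$

Every later $\omega_l$ is orthogonal to $Y_i$. Consequently

$$U_i(Y_i)>U_l(Y_i)\quad(l>i),\qquad U_i(Y_i)\ge\Psi(WY_i)+\kappa/4.\tag{19}$$

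Put $j$ into $S$ if $\ell_j(Y_i)>\Psi(WY_i)$ for some $i$. By (18), each query adds at most three indices. Choose $\mathbf e_z$ orthogonal to all $X_i$ and $\omega_i$, and construct $f_1$ for this $S$. Consider

$$\hat f_0=\max\{f_0,U_1,\dots,U_q\},\qquad\hat f_1=\max\{f_1,U_1,\dots,U_q\}.$$

We have $z(Y_i)=0$. By (18) and (19), the later pieces $U_l$, the function $\sup_x\Pi_x$ and all pieces outside $S$ are strictly inactive at $Y_i$. This holds with or without tilts. Both functions therefore agree with $f^{(i)}$ near $Y_i$. By locality, their envelopes reproduce every answer.

At $y_t$ and $y_t+\eta G\mathbf e_z$, each $U_i$ is at most $f_0(y_t)-\kappa/2$. Lemma 3 shows that both envelopes have the supplied log. The envelope of $\hat f_0$ has zero residuals, so the auditor accepts both.

Finally, translate the curve $X(x)$ by $k^{-4}q^{-1/2}\sum_i\omega_i$. This leaves $f_1$ unchanged and lowers every $U_i$ by $8$. Before translation, $U_i\le8$ along the curve, since $\Psi$ is $3$-Lipschitz and $\Psi(y_1)\le1$. Also $\varphi\ge0$. The translated curve therefore still satisfies (15), now for $\hat f_1$.

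The translation increases the initial displacement by at most $k^{-4}$. The calculation in (17) gives $z(u_N)\ge k^{-4}>\tau$. Thus the auditor is not valid. This completes the proof of Theorem 4. □
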